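\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\eop}{\hfill$\square$}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Globally Convergent EM Learning of Error Propagation\\ from Poisson Inputs and from Primary Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error propagation in a multi-stage AI system can be learned by an expectation--maximization (EM) algorithm that attributes each error either to its own module or to an upstream error. When the triggering kernels are unknown, the likelihood is not concave, and the existing guarantee assumes that there is no wrong fixed point. This paper finds a Lyapunov function for the algorithm. For a correctly specified module fed by any number of independent Poisson streams, the Kullback--Leibler divergence from the current parameter to the true one, divided by the current primary error rate, decreases under every population EM step. This holds for every log-convex class of positive kernels, including all exponential families and many infinite-dimensional classes. It gives convergence from every starting point for exponential kernels with separate decay rates, and for classes that satisfy an envelope condition. Deeper stages do not have Poisson inputs, and EM can be trapped there. The primary errors of each stage, however, are Poisson. We use them to build a stage-by-stage EM algorithm for stationary layered systems of any fixed depth and width, with exponential kernels and positive parameters. From any fixed start, and with probability tending to one as the observation time $T$ and the sub-window length grow, it converges geometrically to the maximum composite likelihood estimator. With $o(\sqrt T)$ sub-windows it is asymptotically efficient and takes $O(N\log T)$ operations for $N$ errors.
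\end{abstract}

\section{Introduction}

The perception system of an autonomous vehicle passes data through successive stages, and a mistake in one stage can cause mistakes in the next. Reliability analysis must separate the \emph{primary} errors, which a module makes on its own, from the \emph{propagated} errors, which it inherits. Error logs do not record this distinction. \citet{pan26} model error propagation (EP) by a layered triggering point process and fit it with a composite likelihood EM (CLEM) algorithm. They prove that the algorithm ascends. They also prove consistency under the hypothesis that the expected score has exactly one zero.

That hypothesis decides whether the output can be trusted, because at a wrong fixed point the algorithm misattributes errors however long the log is. This paper asks when EM finds the true propagation mechanism from an arbitrary start. The answer uses two notions.
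\begin{itemize}
\item \textbf{Definition 1.} A module is \emph{Poisson-fed} if the error streams that enter it are independent homogeneous Poisson processes. Every second-stage module is Poisson-fed.
\item \textbf{Definition 2.} A class of positive kernels is \emph{log-convex} if, together with $h$ and $g$, it contains $h^{1-t}g^t$ for $0<t<1$. Exponential, gamma, lognormal and histogram kernels form such classes.
\end{itemize}
There are three difficulties.
\begin{enumerate}
\item[(1)] \emph{Landscape.} The intensity is a sum of components with unknown shapes, so the likelihood resembles that of a mixture with many components.
\item[(2)] \emph{Dynamics.} Uniqueness of the stationary point does not imply convergence. A propagation strength could drift to zero, or a decay rate to infinity.
\item[(3)] \emph{Depth.} From the third stage on, the inputs of a module are clustered and mutually dependent.
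\end{enumerate}

On the landscape, EM with latent parents is a standard method for triggering models \citep{veen,lewis}. \citet{simma} use it for dependencies between input and output events in computer systems, and \citet{pan24} use it for EP. For a Hawkes process with unknown decay rates the likelihood is not concave \citep{lemonnier}, and several local optima are seen in practice \citep{filimonov}. A loose analogue of our uniqueness result is the work of \citet{soderstrom} on linear systems driven by white noise.

On the dynamics, general EM theory gives convergence to stationary points \citep{dempster,wu,kunstner} or convergence from a good start \citep{bwy}. The global result of \citet{wang} assumes a unique fixed point and a bounded trajectory. Global convergence is classical when only the weights of known components are fitted, which is a concave problem \citep{ct,vardi}. With unknown components it has been proved in special mixture models, notably for two Gaussians \citep{xu,daskalakis}; see \citet{chandak} for exponential densities. It fails for three Gaussians \citep{jin}. \citet{zhou} recover it for well-separated Gaussians by using an over-parameterized gradient variant with a random start. We know of no published proof that EM for a triggering model with unknown kernel shapes converges from every start.

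On depth, we use stochastic declustering \citep{zhuang}, which samples the background events of a fitted model. Here it supplies the next stage with Poisson inputs. The contributions are as follows.
\begin{itemize}
\item \textbf{A Lyapunov function for EM.} For a correctly specified Poisson-fed module and any log-convex kernel class, an explicit function decreases under each population EM step (Theorem 1). There is no restriction on the number of inputs, their rates, or the overlap of their effects.
\item \textbf{Convergence from every start.} In this setting population EM converges to the truth for unconstrained exponential kernels, and for classes with an envelope, whether parametric or not (Theorem 2).
\item \textbf{A globally convergent algorithm for the whole system.} For layered systems with exponential kernels and positive parameters, running CLEM first on the sampled primary errors removes the dependence on the start in large samples (Theorem 3). Plain CLEM does not have this property (Proposition 2).
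\end{itemize}

Section 2 gives the model, the algorithm and the theorems. Section 3 examines particular systems, and Section 4 concludes. The proofs are in the appendices.

\section{Methodology}

\subsection{Model Formulation}

The system has stages $1,\dots,S$, each with finitely many modules. It is stationary on the real line and is observed on $[0,T)$. The modules of stage 1 produce independent homogeneous Poisson processes. Later stages follow the model of \citet{pan26}.
\begin{itemize}
\item \textbf{Assumption 1.} Given all earlier stages, the modules of a stage produce independent Poisson processes. A module with upstream modules $m=1,\dots,M$, all in the preceding stage, has intensity
\begin{equation}\label{eq:int}
\lambda^*(t)=\mu^*+\sum_{m=1}^M\ \sum_{t_j\in N_m,\ t_j<t}h_m^*(t-t_j),
\end{equation}
where $N_m$ is the set of error times of module $m$.
\item \textbf{Assumption 2.} All primary rates $\mu^*$ are positive, and all kernels $h_m^*$ are positive and integrable. Links known to be absent are omitted from \eqref{eq:int}.
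\end{itemize}
\emph{Exponential kernels} are $h_m(s)=\alpha_m\beta_me^{-\beta_ms}$ with $\alpha_m,\beta_m>0$. A star marks a true value. The likelihood factorizes over modules, so we fix one \emph{target} module and write $\theta=(\mu,h_1,\dots,h_M)$.

Let $\nu_m$ be the mean error rate of module $m$. Let $\cX$ be the disjoint union of $M$ copies $\cX_m$ of the lag axis, which is $(0,\infty)$ or a bounded interval. Give $\cX_m$ the measure $\nu(ds)=\nu_m\,ds$. Seen from time $0$, the past upstream errors form a point process $\Pi$ on $\cX$ with mean measure $\nu$, and the kernels form one function $h$ on $\cX$. Put
\[
\Lambda=\mu+\sum_{x\in\Pi}h(x),\qquad \Lambda^*=\mu^*+\sum_{x\in\Pi}h^*(x),\qquad \lb=\E\Lambda^* .
\]
For a Poisson-fed module, $\Pi$ is a Poisson process.

\subsection{Model Estimation}

\subsubsection{Likelihood Function and CLEM Update}

Take exponential kernels and cut $[0,T)$ into $K$ sub-windows of length $d=T/K$. The case $K=1$ is the full likelihood. Choose a set of upstream errors that are \emph{admitted} as possible parents; ordinary CLEM admits all of them.

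For an error $t_i$ of the target, let $\lambda_i$ be $\mu$ plus the sum of $h_m(t_i-t_j)$ over the earlier admitted errors in the same sub-window. For each such pair put $p_{ij}=h_m(t_i-t_j)/\lambda_i$. Let $\tau_j$ be the distance from $t_j$ to the end of its sub-window, and let $j\in m$ range over the admitted errors of module $m$. The composite log-likelihood is
\[
\ell(\theta)=\sum_i\log\lambda_i-\mu T-\sum_m\alpha_m\sum_{j\in m}(1-e^{-\beta_m\tau_j}).
\]
The CLEM update of \citet{pan26} is
\begin{equation}\label{eq:clem}
\mu'=\frac1T\sum_i\frac{\mu}{\lambda_i},\quad
\alpha_m'=\frac{\sum_{i,\,j\in m}p_{ij}}{\sum_{j\in m}(1-e^{-\beta_m\tau_j})},\quad
\beta_m'=\frac{\sum_{i,\,j\in m}p_{ij}}{\sum_{i,\,j\in m}p_{ij}(t_i-t_j)+\alpha'_m\sum_{j\in m}\tau_je^{-\beta_m\tau_j}} .
\end{equation}
Its fixed points are exactly the zeros of $\nabla\ell$. The sums $\sum_j(t-t_j)^re^{-\beta_m(t-t_j)}$, $r=0,1$, can be carried from one event to the next, as in \citet{ozaki}. For a fixed architecture, one update therefore takes time linear in the number of errors.

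\subsubsection{Population EM Algorithm}

Now let $\cH$ be any class of positive integrable kernels on $\cX$. The population log-likelihood is $L(\theta)=\E[\Lambda^*\log\Lambda-\Lambda]$. Write
\[
\kappa(x,y)=x\log(x/y)-x+y,\qquad D(h\|g)=\int\kappa(h,g)\,d\nu .
\]
One EM step $\theta\mapsto\theta'=(\mu',h')$ has two parts.
\begin{itemize}
\item \textbf{E step.} Compute $\rho=\E[\Lambda^*/\Lambda]$ and the density $\tilde h$ of attributed errors, defined by
\[
\int F\tilde h\,d\nu=\E\Big[\frac{\Lambda^*}{\Lambda}\sum_{x\in\Pi}F(x)h(x)\Big]\qquad\text{for all measurable }F\ge0 .
\]
\item \textbf{M step.} Set $\mu'=\rho\mu$, and let $h'$ be any minimizer of $D(\tilde h\|\cdot)$ over $\cH$.
\end{itemize}
For exponential kernels, $\alpha'_m=\int\tilde h_m\,ds$ and $\beta'_m=\alpha_m'/\int s\tilde h_m\,ds$. This is the limit of \eqref{eq:clem} as $T,d\to\infty$ (Lemma 5). We write $\theta_k$ for the $k$th iterate.

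\subsubsection{Declustered CLEM Algorithm}

A module beyond stage 2 is not Poisson-fed, but part of its input is Poisson.

\head{Proposition 1.} \emph{Retain each error $t_j$ of each upstream module $m$ independently with probability $\mu_m^*/\lambda_m^*(t_j)$, where $\mu^*_m$ and $\lambda_m^*$ are the primary rate and the intensity of that module. The retained errors $\xi_1,\dots,\xi_M$ are independent Poisson processes of rates $\mu_m^*$, and}
\[
\E[\lambda^*(0)\mid\xi]=\mu^++\sum_m\sum_{t_j\in\xi_m,\ t_j<0}h_m^*(-t_j),\qquad
\mu^+=\mu^*+\sum_m(\nu_m-\mu_m^*)\int h_m^*\,ds .
\]

Thus, if only these errors are admitted, the target behaves as a Poisson-fed module with the same kernels and a larger primary rate. We call them the primary errors, since they have the same joint law with the data. This leads to the following procedure.

\head{Algorithm 1 (declustered CLEM).} Choose an iteration count $k_T$ and a positive starting value for each module. Retain every error of stage 1. Then, for $s=2,\dots,S$ and each module of stage $s$:
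\begin{enumerate}
\item From the starting value, apply \eqref{eq:clem} $k_T$ times, admitting only the retained errors of stage $s-1$.
\item Subtract $\sum_m\hat\alpha_mn_m^{\rm drop}/T$ from $\hat\mu$, where $n_m^{\rm drop}$ counts the errors of module $m$ that were not retained.
\item Apply \eqref{eq:clem} $k_T$ more times, admitting all errors of stage $s-1$. Output the result $\hat\theta$.
\item Retain each error $t_i$ of this module independently with probability $\hat\mu/\hat\lambda_i$.
\end{enumerate}
Any operation that would give an undefined or nonpositive parameter is skipped.

\subsection{Statistical Properties}

Define
\[
V(\theta)=\kappa(\mu,\mu^*)+D(h\|h^*),\qquad \Phi(\theta)=V(\theta)/\mu .
\]
The quantity $V$ is the Kullback--Leibler divergence per unit time between the fitted and true models with the parent labels revealed. The classical argument for the concave case \citep{ct,vardi} uses the divergence in the opposite order, without the factor $1/\mu$.

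\head{Theorem 1 (Lyapunov property).} \emph{Let the module be Poisson-fed, and let $\cH$ be log-convex with $h^*\in\cH$. If $\Phi(\theta)<\infty$, every population EM update $\theta'$ satisfies}
\begin{equation}\label{eq:lyap}
\Phi(\theta')\le\Phi(\theta)-\frac1\mu\int\frac{\rho h}{\lb+\rho h}\,\kappa(h,h^*)\,d\nu .
\end{equation}
\emph{Hence $\theta^*$ is the only fixed point with finite $\Phi$. If $\cH$ is an exponential family $\{e^{\vartheta\cdot g}\}$ with an open convex parameter set, the true pair $(\mu^*,h^*)$ is the only stationary point of $L$.}

\medskip
For $h\in\cH$, call $f_m=h_m/\int_{\cX_m}h\,d\nu$ the \emph{shape} of block $m$. We say that $\cH$ satisfies the \emph{envelope condition} if
\begin{itemize}
\item[(E1)] $\cH$ is closed under multiplying any block by a positive constant, and the M step has a solution at every iterate;
\item[(E2)] the shapes are bounded in $L^2(\nu)$, and are all bounded below by one measurable function $\underline f>0$.
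\end{itemize}

\head{Theorem 2 (global convergence).} \emph{Let the module be Poisson-fed.}
\begin{itemize}
\item[(a)] \emph{For exponential kernels, population EM converges to $\theta^*$ at a geometric rate from every starting point in $(0,\infty)^{1+2M}$.}
\item[(b)] \emph{Let $\cH$ be log-convex, contain $h^*$ and satisfy the envelope condition. From every start with finite $\Phi$, we have $\mu_k\to\mu^*$ and $h_k\to h^*$ in $L^1(\nu)$. If $\underline f$ is constant, then $\Phi(\theta_k)\to0$ at a geometric rate.}
\end{itemize}
\emph{In both cases the following bound holds, with no explicit dependence on $M$:}
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\int\frac{\mu^*h_k}{\lb^2+\mu^*h_k}\,\kappa(h_k,h^*)\,d\nu\le\lb\,\Phi(\theta_0).
\end{equation}

Theorems 1 and 2 involve the target only through its conditional mean $\Lambda^*$. They remain valid, for instance, when each upstream error causes at most one downstream error.

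\head{Theorem 3 (multi-stage systems).} \emph{Let Assumptions 1 and 2 hold with exponential kernels. Fix the starting values, and let $T\to\infty$, $d\to\infty$ and $k_T\to\infty$. For a module of any stage $s\ge2$, let $\hat\theta_{CL}$ maximize $\ell$, with all errors admitted, over a fixed compact subset of $(0,\infty)^{1+2M}$ that has $\theta^*$ in its interior. Then $\hat\theta_{CL}\to\theta^*$ in probability, and there is $\gamma<1$ such that the output of Algorithm 1 satisfies}
\[
\Pr\big(\|\hat\theta-\hat\theta_{CL}\|\le\gamma^{k_T}\big)\to1 .
\]
\emph{If also $K=o(\sqrt T)$ and $k_T\ge C_0\log T$, for a constant $C_0$ depending on the system, then}
\[
\sqrt T(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,I^{-1}),\qquad I=\E\big[\nabla\Lambda\,\nabla\Lambda^\top/\Lambda\big]\big|_{\theta=\theta^*}.
\]
\emph{Here $I$ is the Fisher information per unit time of the full likelihood. For $N$ errors in total, the algorithm takes $O(Nk_T)$ operations.}

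\section{Case Study}

The cases in this section are analytical.

\subsection{Two-Stage Systems}

When $S=2$, Steps 1--3 of Algorithm 1 are ordinary CLEM. Theorem 3 then shows that the algorithm of \citet{pan26}, unchanged, converges from any fixed start in large samples. This covers the design of their numerical study, with any number of upstream modules and any positive parameters.

Their uniqueness hypothesis also holds in this case, on any compact parameter set with $\theta^*$ in its interior, once $d$ is large. Indeed, $\E\ell/T\to L$ with two derivatives as $d\to\infty$ (Lemma 5). The only zero of $\nabla L$ is $\theta^*$ (Theorem 1), and $\nabla^2L(\theta^*)$ is negative definite (Lemma 4).

\subsection{Other Propagation Kernels}

Theorem 2(b) applies to gamma kernels of shape above $1/2$, to lognormal kernels, and to power laws with a fixed offset. In each case the natural shape parameters are confined to a compact convex set, and the strengths are free.

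It also applies to the infinite-dimensional class of kernels with absolutely continuous logarithm and
\[
b_-\le-(\log h_m)'\le b_+,\qquad 0<b_-<b_+ .
\]
This class allows the decay rate to vary with the lag in any way between two bounds. Its shapes lie between constant multiples of $e^{-b_+s}$ and $e^{-b_-s}$, and the M step has a solution by the Arzel\`a--Ascoli theorem. On a bounded lag interval, this nonparametric EM algorithm converges geometrically.

\subsection{Three-Stage Systems}

The declustering in Algorithm 1 cannot simply be dropped. The obstruction is label switching between modules that share a source, such as two detectors that read one sensor.

\head{Proposition 2.} \emph{For every $M\ge2$ there is a three-stage system with exponential kernels and $M$ middle modules such that the population likelihood of the last module has at least $M!-1$ strict local maxima below the global one. Each has a neighborhood, not containing $\theta^*$, that ordinary CLEM never leaves, with probability tending to one as $T,d\to\infty$.}

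\section{Conclusion}

For a correctly specified Poisson-fed module and a log-convex kernel class, population EM has an explicit Lyapunov function although the likelihood need not be concave. The distinction between primary and propagated errors carries this property through a layered system, because the primary errors of one stage are Poisson inputs for the next. For exponential kernels, the result is an efficient estimator that needs no good starting value.

The results have limits. Theorem 3 is asymptotic, and the log length it needs may depend on the starting values. All listed links are assumed to have positive strength. Feedback, links that skip a stage, and time-varying primary rates are not covered.

\appendix

\section{Appendix: Proof of the Lyapunov Property}

Write $e(x)=x-1-\log x$, so that $\kappa(x,y)=x\,e(y/x)$. For $y\ge0$ put
\[
A(y)=\E\frac{\Lambda^*}{\Lambda+y},\qquad G(y)=\E\frac1{\Lambda+y},\qquad B(y)=\E\frac{\Lambda}{\Lambda+y}=1-yG(y),\qquad \omega(y)=1-\frac{A(y)}{\rho}.
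\]
Note that $A(0)=\rho$. For a Poisson process, the Mecke formula \citep[Theorem 4.1]{last} states that
\[
\E\sum_{x\in\Pi}F(x,\Pi)=\int\E F(x,\Pi\cup\{x\})\,\nu(dx)\qquad(F\ge0).
\]
Applied to the E step, it gives
\begin{equation}\label{eq:q}
\tilde h=hq,\qquad q=\E\frac{\Lambda^*+h^*}{\Lambda+h}=A(h)+G(h)h^* ,
\end{equation}
where $h$ and $h^*$ are evaluated at a fixed point of $\cX$.

\head{Lemma 1 (E step).} \emph{If $V(\theta)<\infty$, then}
\[
\kappa(\mu',\mu^*)+D(\tilde h\|h^*)\le\rho V(\theta)-\rho\int\omega(h)\kappa(h,h^*)\,d\nu .
\]

\noindent\emph{Proof.} Add to $\cX$ a point $\circ$ for the primary errors, and let $\eta=\mu\delta_\circ+h\nu$. Set $(y,R,q)=(0,\mu^*/\mu,\rho)$ at $\circ$, and $(y,R)=(h,h^*/h)$ on $\cX$. Abbreviate $A=A(y)$ and $B=B(y)$. Then $V(\theta)=\int e(R)\,d\eta$, and the left side of the lemma is $\int\kappa(q,R)\,d\eta$. By \eqref{eq:q}, at every point, including $\circ$,
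\[
q=B\cdot\frac AB+(1-B)R .
\]
The function $\kappa(\cdot,R)$ is convex and vanishes at $R$. Therefore
\begin{equation}\label{eq:point}
\kappa(q,R)\le B\kappa(A/B,R)=A\,e(R)+A\log\frac AB-AR+BR\le A\,e(R)+\Big(\frac{A^2}B-AR\Big)+(BR-A).
\end{equation}

We show that the last two brackets have nonpositive integrals. We use the identity $1/x=\int_0^\infty e^{-vx}dv$, a familiar device for normalized random measures \citep{james}. Let
\[
\varphi(v)=\E e^{-v\Lambda},\qquad\psi(v)=\int e^{-vy}\,d\eta,\qquad\psi^*(v)=\int Re^{-vy}\,d\eta .
\]
The Mecke formula gives $\E[\Lambda e^{-v\Lambda}]=\varphi\psi$ and $\E[\Lambda^*e^{-v\Lambda}]=\varphi\psi^*$. Hence
\[
A(y)=\int_0^\infty e^{-vy}\varphi\psi^*\,dv,\qquad B(y)=\int_0^\infty e^{-vy}\varphi\psi\,dv .
\]
By Fubini's theorem,
\[
\int A\,d\eta=\int_0^\infty\varphi\psi\psi^*\,dv=\int BR\,d\eta,\qquad\int AR\,d\eta=\int_0^\infty\varphi\,(\psi^*)^2\,dv .
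\]
These integrals are finite because $\varphi\le e^{-v\mu}$, $\psi\le\E\Lambda$ and $\psi^*\le\lb$. The Cauchy--Schwarz inequality gives $A^2/B\le\int_0^\infty e^{-vy}\varphi\,(\psi^*)^2\psi^{-1}\,dv$. Integrating against $\eta$ cancels the factor $\psi^{-1}$, so
\[
\int\frac{A^2}B\,d\eta\le\int_0^\infty\varphi\,(\psi^*)^2\,dv=\int AR\,d\eta .
\]
Thus \eqref{eq:point} yields $\int\kappa(q,R)\,d\eta\le\int A\,e(R)\,d\eta$. This is the claim, since $A=\rho(1-\omega(y))$ and $\omega(0)=0$.\eop

\medskip
The next lemma is the Pythagorean inequality for log-convex sets \citep{cm}. We include its short proof.

\head{Lemma 2 (M step).} \emph{If $D(\tilde h\|h^*)<\infty$, then $D(h'\|h^*)\le D(\tilde h\|h^*)$.}

\smallskip\noindent\emph{Proof.} We have $D(\tilde h\|h')\le D(\tilde h\|h^*)<\infty$, so $\tilde h\log(h'/h^*)$ is integrable. The kernel $h_t=h'(h^*/h')^t$ lies in $\cH$ for $0<t<1$. By minimality,
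\[
0\le\frac{D(\tilde h\|h_t)-D(\tilde h\|h')}t=\int\tilde h\log\frac{h'}{h^*}\,d\nu+\int\frac{h_t-h'}t\,d\nu .
\]
As $t\downarrow0$, the last integrand decreases to $h'\log(h^*/h')$, and it is at most $h^*-h'$. Monotone convergence gives $\int h'\log(h'/h^*)\,d\nu\le\int\tilde h\log(h'/h^*)\,d\nu$. Adding $\int(h^*-h')\,d\nu$ to both sides gives $D(h'\|h^*)\le D(\tilde h\|h^*)-D(\tilde h\|h')$.\eop

\head{Proof of Theorem 1.} Combine Lemmas 1 and 2 and divide by $\mu'=\rho\mu$. This gives
\[
\Phi(\theta')\le\Phi(\theta)-\frac1\mu\int\omega(h)\kappa(h,h^*)\,d\nu .
\]
Under the probability measure with density $\Lambda^*/(\rho\Lambda)$, the variable $\Lambda$ has mean $\lb/\rho$, and $y/(\Lambda+y)$ has mean $\omega(y)$. Jensen's inequality gives $\omega(y)\ge\rho y/(\lb+\rho y)$, which proves \eqref{eq:lyap}.

Since $\Phi$ vanishes only at $\theta^*$, this point is fixed. At any fixed point with finite $\Phi$, \eqref{eq:lyap} forces $h=h^*$ almost everywhere. Then $1=\rho=1+(\mu^*-\mu)\E[1/\Lambda]$, so $\mu=\mu^*$.

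In an exponential family with an open parameter set, $|g|h$ is integrable for every member $h$, locally uniformly in $\vartheta$. So $\Phi$ is finite. Together with $\tilde h\le\rho h+h^*$, this also justifies the formulas $\partial_\mu L=\rho-1$ and $\nabla_\vartheta L=\int g(\tilde h-h)\,d\nu$. The M-step objective is convex in $\vartheta$, and its gradient at the current value is $-\nabla_\vartheta L$. A stationary point of $L$ is therefore a fixed point.\eop

\section{Appendix: Proof of Global Convergence}

In this appendix $c$ and $C$ are positive constants that may depend on the model and on $\theta_0$, but not on $k$.

\head{Lemma 3.} \emph{In both cases of Theorem 2, for all $k\ge1$,}
\[
\E\Lambda_k=\lb,\qquad c\le\mu_k\le\lb,\qquad\mu^*/\lb\le\rho_k\le C,\qquad V(\theta_k)\le C ,
\]
\emph{and \eqref{eq:sum} holds.}

\smallskip\noindent\emph{Proof.} Each block can be rescaled, so the M step gives $\int_{\cX_m}h'\,d\nu=\int_{\cX_m}\tilde h\,d\nu$. Taking $F=1$ in the E step gives $\mu'+\int\tilde h\,d\nu=\lb$. Hence $\E\Lambda_k=\lb$ and $\mu_k\le\lb$. Theorem 1 gives $e(\mu^*/\mu_k)\le\Phi(\theta_k)\le\Phi(\theta_0)$, so $\mu_k\ge c$, and also $V(\theta_k)\le\lb\Phi(\theta_0)$. Next, $\rho_k=\mu_{k+1}/\mu_k\le C$, and $\rho_k\ge\mu^*\E[1/\Lambda_k]\ge\mu^*/\lb$. Summing \eqref{eq:lyap} proves \eqref{eq:sum}.\eop

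\head{Lemma 4 (local contraction).} \emph{Take exponential kernels and stationary inputs whose counts have finite moments of all orders. Suppose that at $\theta^\circ$ we have $\Lambda=\Lambda^*$ almost surely, and that the components of $\nabla\Lambda$ are linearly independent random variables. Then $\nabla^2L(\theta^\circ)=-I$ is negative definite, where $I=\E[\nabla\Lambda\nabla\Lambda^\top/\Lambda]$. In suitable coordinates, the EM map fixes $\theta^\circ$ and has derivative of norm less than one on a closed ball about $\theta^\circ$.}

\emph{If the inputs have positive rates and no common points, the independence condition holds, and $\theta^*$ is the only maximizer of $L$.}

\smallskip\noindent\emph{Proof.} Direct differentiation gives $\nabla L(\theta^\circ)=0$ and $\nabla^2L(\theta^\circ)=-I$. Use the coordinates $\vartheta=(\log\mu,(\log\alpha_m\beta_m,\beta_m)_m)$ and put $\mathcal A(\vartheta)=\E\Lambda$. The EM step solves $\nabla\mathcal A(\vartheta')=\nabla\mathcal A(\vartheta)+\nabla L(\vartheta)$. Its derivative at $\theta^\circ$ is $\mathrm{Id}-I_c^{-1}I$, where $I_c=\E\nabla^2\Lambda$.

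Since $\Lambda$ is a sum of exponentials of linear functions of $\vartheta$, the Cauchy--Schwarz inequality gives $(w^\top\nabla\Lambda)^2\le\Lambda\,w^\top\nabla^2\Lambda\,w$ for every vector $w$. So $0<I\le I_c$. The derivative is self-adjoint for the inner product defined by $I_c$, with spectrum in $[0,1)$. Continuity gives the ball.

For the last assertion, let each $g_m$ be a linear combination of functions $s^re^{-\beta s}$. Suppose that $c_0+\sum_m\sum_{t_j\in N_m,\,t_j<t}g_m(t-t_j)$ vanishes almost surely at $t=0$. By stationarity and left continuity, it vanishes for all $t$. At a point of $N_m$ its $n$th derivative jumps by $g_m^{(n)}(0)$. So every $g_m$ is zero, and then $c_0=0$. This proves the independence. It also shows that $L(\theta^*)-L(\theta)=\E\kappa(\Lambda^*,\Lambda)$ vanishes only at $\theta^*$.\eop

\head{Proof of Theorem 2(a).} We show that the iterates stay in a compact subset of the open orthant. Fix $m$, drop it from the notation, and take $k\ge1$. Put $y=\alpha\beta$ and $y^*=\alpha^*\beta^*$.

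\emph{Step 1: bounds on the update.} By \eqref{eq:q}, $\tilde h\le H:=\lb+y^*$ at every iteration. A nonnegative function bounded by $H$ with integral $\alpha'$ has first moment at least $\alpha'^2/(2H)$. Hence $y\le2H$ for $k\ge1$. Put $g=G/\rho$ and
\[
r(s)=q(s)/\rho=1-\omega(h(s))+g(h(s))\,h^*(s).
\]
Lemma 3, the bounds $\Lambda\ge\mu$ and $\Lambda^*\ge\mu^*$, and Jensen's inequality show that on $[0,2H]$,
\[
\omega(0)=0,\qquad c\le\omega'\le C,\qquad c\le g\le C,\qquad-C\le g'\le0,
\]
and that $c\le r\le C$. Here $\omega'$ and $g'$ are derivatives. Let $\langle\cdot\rangle$ denote the average under the density $\beta e^{-\beta s}$, and put
\[
a=\alpha/\mu,\qquad z=a\beta,\qquad p=\beta/(\beta+\beta^*),\qquad u=z+\beta^*a=z/p .
\]
The update is
\[
a'=a\langle r\rangle,\qquad\beta'=\beta\,\frac{\langle r\rangle}{\langle\beta sr\rangle},\qquad z'=z\,\frac{\langle r\rangle^2}{\langle\beta sr\rangle}.
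\]
Each of $a,\beta,z,u$ therefore changes by a factor in $[c,C]$.

\emph{Step 2: $u\ge c$.} We have $r=1+g(0)h^*+O(h)$ and $h\le y=\mu pu$. Also $\langle h^*\rangle=y^*p$ and $\langle\beta sh^*\rangle=y^*p^2$. Thus
\[
\langle r\rangle=1+g(0)y^*p+O(pu),\qquad\langle\beta sr\rangle=1+g(0)y^*p^2+O(pu).
\]
If $u$ is below a small constant, it follows that $\langle r\rangle\ge1$ and $\langle r\rangle^2\ge2\langle r\rangle-1\ge\langle\beta sr\rangle$. Then neither $a$ nor $z$ decreases, so $u$ does not decrease. Since always $u'\ge cu$, we get $u\ge c$ for all $k$.

\emph{Step 3: $z\ge c$ and $\beta\ge c$.} This block contributes $\nu_m[\kappa(\alpha,\alpha^*)+\alpha\,e(\beta^*/\beta)]$ to $V$, which is bounded. Since $e(x)\ge x/2-1$ and $\alpha\le\lb/\nu_m$, we get $a/\beta\le C$. That is, $a^2\le Cz$. So $c\le u\le z+C\sqrt z$, which gives $z\ge c$. As $a\le C$, also $\beta=z/a\ge c$.

\emph{Step 4: $\beta\le C$.} Let $c_1>0$ be the lower bound for $\omega'$, and write
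\[
r=1-c_1h+g(0)h^*+[c_1h-\omega(h)]+[g(h)-g(0)]h^* .
\]
The last two terms are nondecreasing in $s$, so their covariances with $\beta s$ are nonnegative. Since $\langle\beta s\rangle=1$, $\langle h\rangle=y/2$ and $\langle\beta sh\rangle=y/4$, this gives
\[
\langle\beta sr\rangle-\langle r\rangle\ge c_1y/4-g(0)y^*p(1-p).
\]
Here $y=\mu z\ge c$, while $1-p\to0$ as $\beta\to\infty$. So $\beta'\le\beta$ whenever $\beta$ exceeds a constant. Since always $\beta'\le C\beta$, we get $\beta\le C$, and then $\alpha=\mu z/\beta\ge c$.

The iterates thus stay in a compact subset of the open orthant. By \eqref{eq:sum} and Fatou's lemma, every limit point has $h=h^*$. The identity $\E\Lambda_k=\lb$ then gives $\mu=\mu^*$. So $\theta_k\to\theta^*$, and the rate is geometric by Lemma 4.\eop

\head{Proof of Theorem 2(b).} Fix a block and take $k\ge1$. Let $f$ be its shape and put $a=\mu^{-1}\int_{\cX_m}h\,d\nu$, so that $h=\mu af\le\lb f$ on the block. By \eqref{eq:q},
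\[
\frac{a'}a=\int_{\cX_m}f\,\big[1-\omega(h)+G(h)h^*/\rho\big]\,d\nu .
\]
We have $\omega(h)\le\min(1,af)$ and $G(h)\ge1/(\lb+h)\ge1/(\lb(1+f))$. By (E2) and Lemma 3, there are constants $c_0,C_1>0$ with
\[
a'/a\ge\max(c_0,\ 1+c_0-C_1a).
\]
So $a$ does not decrease when $a\le c_0/C_1$, and $a'\ge c_0^2/C_1$ otherwise. Hence $h_k\ge c\underline f$ for all $k\ge1$.

Now \eqref{eq:sum} shows that $\sum_k\kappa(h_k,h^*)<\infty$ almost everywhere, so $h_k\to h^*$ almost everywhere. For large $t$,
\[
\int_{\{h_k>th^*\}}h_k\,d\nu\le\frac{V(\theta_k)}{\log t-1}\le\frac C{\log t-1}.
\]
Dominated convergence on the complementary set gives $h_k\to h^*$ in $L^1(\nu)$. Therefore $\mu_k=\lb-\int h_k\,d\nu\to\mu^*$.

Finally, let $\underline f$ be constant, so that $h_k\ge\delta$ for some $\delta>0$. The masses of $h_k$ and $h^*$ are at most $\lb$ and differ by $|\mu_k-\mu^*|$. By the log-sum inequality and the bound $\kappa(x,y)\ge(x-y)^2/(2\max(x,y))$, we have $D(h_k\|h^*)\ge(\mu_k-\mu^*)^2/(2\lb)$. Also $\kappa(\mu_k,\mu^*)\le(\mu_k-\mu^*)^2/\mu^*$. So $V(\theta_k)\le3\lb D(h_k\|h^*)/\mu^*$, and \eqref{eq:lyap} gives
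\[
\Phi(\theta_{k+1})\le\Big(1-\frac{(\mu^*)^2\delta}{3\lb(\lb^2+\mu^*\delta)}\Big)\Phi(\theta_k).
\]
This is the geometric rate.\eop

\section{Appendix: Proofs for Multi-Stage Systems}

\head{Proof of Proposition 1.} Condition on all stages before the upstream one. By the marking theorem for Poisson processes, the retained and dropped errors of the upstream modules are independent Poisson processes, with intensities $\mu_m^*$ and $\lambda_m^*-\mu_m^*$. The conditional law of the retained errors does not depend on the conditioning. They are therefore independent of the dropped errors, which are stationary with rates $\nu_m-\mu_m^*$. Take the conditional expectation in \eqref{eq:int}.\eop

\medskip
From here on the kernels are exponential. The system is a Poisson cluster process with clusters of bounded depth. It is therefore ergodic, also after independent marking, and its counts have finite moments of all orders. The passage from population to sample below follows the general plan of \citet{bwy}.

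\head{Lemma 5 (sample approximation).} \emph{Let $\xi$ consist either of all upstream errors or of the primary ones. Let $L_\xi$ and $\mathcal M_\xi$ be the population likelihood and EM map in which $\Pi$ is built from $\xi$ and $\Lambda^*=\lambda^*(0)$. Suppose that the admitted set, which may depend on the data, differs from $\xi\cap[0,T)$ in $o_P(T)$ points. As $T,d\to\infty$, $\ell/T$ converges to $L_\xi$ with two derivatives, and the map \eqref{eq:clem} converges to $\mathcal M_\xi$ with one derivative. The convergence is uniform on compact sets, in probability.}

\emph{If all errors are admitted, then $\ell$ and its first two derivatives differ by $O(K)$ in $L^1$, uniformly on compact sets, from the versions that use the entire upstream past.}

\smallskip\noindent\emph{Proof.} Fix a compact set. Choose $b>0$ with $2b$ below all decay rates in this set and below all true ones. Let
\[
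Z(t)=1+\sum_m\sum_{t_j\in N_m,\ t_j<t}e^{-b(t-t_j)} .
\]
This stationary process has all moments, and $\lambda^*\le CZ$.

The sums over $i$ in $\ell$ and in \eqref{eq:clem}, and the required derivatives, have summands of a common form. Each is a smooth function of $\theta$ and of the quantities $\sum_j(t_i-t_j)^re^{-\beta_m(t_i-t_j)}$, $r\le2$. Since $\lambda_i\ge\mu$, its partial derivatives in these quantities are at most $CZ(t_i)^2$.

Replace the parents used for $t_i$ by all earlier points of $\xi$. The summand changes by at most $CZ(t_i)^2\Delta_i$, where $\Delta_i\le Z(t_i)$ is the sum of $e^{-b(t_i-t_j)}$ over the parents added or removed. These parents are of two kinds.
\begin{itemize}
\item Parents before the start $t_0$ of the sub-window contribute at most $e^{-b(t_i-t_0)}Z(t_0)$ to $\Delta_i$. Their contribution to $\E\sum_iZ(t_i)^2\Delta_i$ is $O(1)$ for each sub-window, by H\"older's inequality. The total is $O(K)=o(T)$.
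\item A wrongly admitted or omitted error $t_j$ contributes at most $W_j=\sum_{t_i>t_j}e^{-b(t_i-t_j)}$ to $\sum_i\Delta_i$. The sum of $W_j^2$ over all upstream errors in $[0,T)$ is $O_P(T)$. By Cauchy--Schwarz, the $o_P(T)$ wrong points contribute $o_P(T)$.
\end{itemize}
Hence $\sum_iZ(t_i)^2\Delta_i\le(\sum_iZ(t_i)^5)^{1/2}(\sum_i\Delta_i)^{1/2}=o_P(T)$.

After the replacement, each summand is a stationary functional $F_\theta$ of the upstream process, continuous in $\theta$ and dominated by a power of $Z$. By the ergodic theorem, the sum divided by $T$ converges to $\E[\lambda^*(0)F_\theta]$, uniformly on the compact set.

The boundary sums $\sum_j\tau_j^re^{-\beta_m\tau_j}$ have supremum of expectation $O(K)$. The admitted counts divided by $T$ converge to the rates of $\xi$. The limiting denominators in \eqref{eq:clem} are positive, so the first assertion follows.

When all errors are admitted, only parents of the first kind occur. The integral term of $\ell$ is changed only by boundary sums and by the corresponding contribution of errors before time $0$. This proves the second assertion.\eop

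\medskip
We will use the following consequence of the mean value inequality. Suppose that a map fixes the center of a closed ball and has derivative of norm less than one on it. Then every sufficiently $C^1$-close map sends the ball into itself and is a contraction there, with a common constant. Its fixed point tends to the center as the maps approach each other.

\head{Proof of Theorem 3.} We use induction on the stage. The hypothesis is that the retained errors of stage $s-1$ differ in $o_P(T)$ points from the primary errors $\xi$ of Proposition 1, when both are generated from the same independent uniform variables. This is trivial for $s=2$.

\emph{Step 1.} By Proposition 1, $\mathcal M_\xi$ is the EM map of a Poisson-fed module with true parameter $\theta^+=(\mu^+,\alpha^*,\beta^*)$. By Theorem 2(a), its orbit from the given start enters the interior of the ball of Lemma 4 after some fixed number $k_0$ of steps. By Lemma 5, with probability tending to one, the sample orbit is also in that ball after $k_0$ steps, and the sample map is a contraction of the ball. Its fixed point tends to $\theta^+$. Since $k_T\to\infty$, the output of Step 1 converges to $\theta^+$ in probability.

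\emph{Step 2.} We have $n_m^{\rm drop}/T\to\nu_m-\mu_m^*$ in probability. So the output of Step 2 converges to $\theta^*$.

\emph{Step 3.} The upstream modules have no common error times, so Lemma 4 applies with all errors admitted. Take its ball inside the given compact set. By Lemma 5, with probability tending to one, the sample map is a contraction of this ball and the output of Step 2 lies in it.

Moreover $\ell/T\to L$ uniformly, and $\theta^*$ is the only maximizer of $L$. So $\hat\theta_{CL}\to\theta^*$ in probability. It is then an interior zero of $\nabla\ell$, and must be the unique fixed point in the ball. After enlarging the contraction constant to absorb fixed factors, we obtain $\|\hat\theta-\hat\theta_{CL}\|\le\gamma^{k_T}$ with probability tending to one.

\emph{Step 4.} For $\hat\theta$ near $\theta^*$,
\[
\Big|\frac{\hat\mu}{\hat\lambda_i}-\frac{\mu^*}{\lambda^*(t_i)}\Big|\le C\big(\|\hat\theta-\theta^*\|Z(t_i)+\Delta_i\big),
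\]
where $\Delta_i$ involves only parents outside the sub-window. The sum over $i$ is $o_P(T)$. The uniform variables used in Step 4 are independent of the data and of $\hat\theta$. This sum is therefore the conditional expected number of wrongly retained or dropped errors, which completes the induction.

For the limit law, let $N^\circ$ be the counting process of the target. Lemma 5 gives
\[
\nabla\ell(\theta^*)=\int_0^T\frac{\nabla\lambda^*(t)}{\lambda^*(t)}\,\big(dN^\circ(t)-\lambda^*(t)\,dt\big)+O_P(K),
\]
where $\nabla\lambda^*$ is the parameter gradient of the intensity at $\theta^*$. The integral is a martingale. Its predictable variation divided by $T$ tends to $I$, and the moment bounds give Lindeberg's condition. So $T^{-1/2}\nabla\ell(\theta^*)\Rightarrow\mathcal N(0,I)$ when $K=o(\sqrt T)$.

The Hessian of $\ell/T$ converges uniformly near $\theta^*$, and its limit equals $-I$ at $\theta^*$. A Taylor expansion gives the stated limit for $\hat\theta_{CL}$. The same limit holds for $\hat\theta$, because $\gamma^{k_T}=o(T^{-1/2})$ when $C_0$ is large. The operation count follows from Section 2.2.1.\eop

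\head{Proof of Proposition 2.} Let stage 1 be a single source of rate $1$. Give each of the $M$ middle modules the parameters $(\mu,\alpha,\beta)=(1,J,J)$, where $J$ is large. Give the last module $\mu^*=1$, $\alpha_m^*=1/J$ and $\beta_m^*=m$. Use the coordinates $a_m=J\alpha_m$ for this module.

Let $g(s)=s^re^{-\beta s}$ for $s>0$, and $g(s)=0$ otherwise. Given the source, the variable $J^{-1}\sum_{t_j\in N_m}g(-t_j)$ has mean
\[
J^{-1}\int g\,ds+\sum_{t\in\text{source}}g_J(-t),
\]
where $g_J$ is the convolution of $g$ with the density $Je^{-Js}$. Its conditional variance has expectation $O(1/J)$. Since $g_J\to g$ in $L^1$, the variable converges in probability to $\sum_{t\in\text{source}}g(-t)$ as $J\to\infty$.

The counts of $N_m$ in unit intervals, divided by $J$, have moments bounded uniformly in $J$. This gives uniform integrability, and locally uniform bounds on the second derivatives of the EM maps. Also $\nu_m/J\to1$. Hence the population EM map converges, with one derivative and uniformly on compact sets, to the EM map of a module whose $M$ inputs are all the same Poisson stream.

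In the limit, $\Lambda=\Lambda^*$ at each of the $M!$ points $\mu=1$, $a_m=1$, $\beta_m=\sigma(m)$, where $\sigma$ is a permutation. The functions $e^{-ms}$ and $se^{-ms}$, $1\le m\le M$, are linearly independent. So the jump argument of Lemma 4 verifies its independence condition, and we obtain $M!$ disjoint contraction balls. For large $J$, the EM map of the actual system is a contraction of each of them.

Each of the resulting fixed points is a strict local maximum of $L$, because it attracts its ball and EM strictly increases $L$ at every point that is not fixed. Only one ball contains $\theta^*$, which is the unique maximizer by Lemma 4. Finally, fix such a $J$. By Lemma 5, the map \eqref{eq:clem} sends every one of these balls into itself with probability tending to one.\eop

\begin{thebibliography}{99}\small
\bibitem[Balakrishnan et al.(2017)]{bwy} Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Ann. Statist.}, 45:77--120.
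\bibitem[Chandak and Dullerud(2026)]{chandak} Chandak, R. and Dullerud, K. (2026). Global convergence analysis of mixtures of Exponential densities. arXiv:2606.28053.
\bibitem[Csisz\'ar and Mat\'u\v s(2003)]{cm} Csisz\'ar, I. and Mat\'u\v s, F. (2003). Information projections revisited. \emph{IEEE Trans. Inform. Theory}, 49:1474--1490.
\bibitem[Csisz\'ar and Tusn\'ady(1984)]{ct} Csisz\'ar, I. and Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. \emph{Statistics \& Decisions}, Suppl. 1:205--237.
\bibitem[Daskalakis et al.(2017)]{daskalakis} Daskalakis, C., Tzamos, C., and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. \emph{COLT}.
\bibitem[Dempster et al.(1977)]{dempster} Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B}, 39:1--38.
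\bibitem[Filimonov and Sornette(2015)]{filimonov} Filimonov, V. and Sornette, D. (2015). Apparent criticality and calibration issues in the Hawkes self-excited point process model. \emph{Quant. Finance}, 15:1293--1314.
\bibitem[James et al.(2009)]{james} James, L. F., Lijoi, A., and Pr\"unster, I. (2009). Posterior analysis for normalized random measures with independent increments. \emph{Scand. J. Stat.}, 36:76--97.
\bibitem[Jin et al.(2016)]{jin} Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models. \emph{NeurIPS}.
\bibitem[Kunstner et al.(2021)]{kunstner} Kunstner, F., Kumar, R., and Schmidt, M. (2021). Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. \emph{AISTATS}.
\bibitem[Last and Penrose(2017)]{last} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
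\bibitem[Lemonnier and Vayatis(2014)]{lemonnier} Lemonnier, R. and Vayatis, N. (2014). Nonparametric Markovian learning of triggering kernels for mutually exciting and mutually inhibiting multivariate Hawkes processes. arXiv:1405.4175.
\bibitem[Lewis and Mohler(2011)]{lewis} Lewis, E. and Mohler, G. (2011). A nonparametric EM algorithm for multiscale Hawkes processes. Preprint.
\bibitem[Ozaki(1979)]{ozaki} Ozaki, T. (1979). Maximum likelihood estimation of Hawkes' self-exciting point processes. \emph{Ann. Inst. Statist. Math.}, 31:145--155.
\bibitem[Pan et al.(2024)]{pan24} Pan, F., Zhang, Y., Liu, J., Head, L., Elli, M., and Alvarez, I. (2024). Reliability modeling for perception systems in autonomous vehicles: A recursive event-triggering point process approach. \emph{Transp. Res. C}, 169:104868.
\bibitem[Pan et al.(2026)]{pan26} Pan, F., Zhang, Y., Hong, Y., Head, L., and Liu, J. (2026). A computationally efficient learning of artificial intelligence system reliability considering error propagation. arXiv:2603.18201.
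\bibitem[Simma et al.(2008)]{simma} Simma, A., Goldszmidt, M., MacCormick, J., Barham, P., Black, R., Isaacs, R., and Mortier, R. (2008). CT-NOR: Representing and reasoning about events in continuous time. \emph{UAI}. arXiv:1206.3280.
\bibitem[S\"oderstr\"om(1975)]{soderstrom} S\"oderstr\"om, T. (1975). On the uniqueness of maximum likelihood identification. \emph{Automatica}, 11:193--197.
\bibitem[Vardi et al.(1985)]{vardi} Vardi, Y., Shepp, L. A., and Kaufman, L. (1985). A statistical model for positron emission tomography. \emph{J. Amer. Statist. Assoc.}, 80:8--20.
\bibitem[Veen and Schoenberg(2008)]{veen} Veen, A. and Schoenberg, F. P. (2008). Estimation of space--time branching process models in seismology using an EM-type algorithm. \emph{J. Amer. Statist. Assoc.}, 103:614--624.
\bibitem[Wang(2026)]{wang} Wang, Q. (2026). Expectation-maximization as a spectrally governed relaxation flow. arXiv:2605.07818.
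\bibitem[Wu(1983)]{wu} Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. \emph{Ann. Statist.}, 11:95--103.
\bibitem[Xu et al.(2016)]{xu} Xu, J., Hsu, D., and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. \emph{NeurIPS}.
\bibitem[Zhou et al.(2025)]{zhou} Zhou, M., Xu, W., Fazel, M., and Du, S. S. (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
\bibitem[Zhuang et al.(2002)]{zhuang} Zhuang, J., Ogata, Y., and Vere-Jones, D. (2002). Stochastic declustering of space-time earthquake occurrences. \emph{J. Amer. Statist. Assoc.}, 97:369--380.
\end{thebibliography}

\end{document}
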